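\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\sS}{\mathsf S}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hg}{\widehat g}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\prot}{prot}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Cov}{Cov}
\title{\bfseries A Covariance Calibration That Dominates Prediction-Powered GMM at Every Noise Level and Prediction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Prediction-powered regression can be fitted by a generalized method of moments (GMM) criterion whose covariance weight is calibrated with unlabeled data. Chen, Bai and Zhu proved that their calibration, CC-PPI, lowers the risk of the uncalibrated linear fit for designs close to a coordinate pattern, small Gaussian noise and nearly exact predictions. We remove these restrictions by choosing a different update from the same spectrally bounded class. The new fit has strictly smaller finite-sample risk than uncalibrated GMM for every multiparameter design that meets a rank condition, every predictor, every coefficient vector and every noise level. The errors may have any positive spherically symmetric density with a finite fourth moment. Started from CC-PPI, the update dominates CC-PPI in the same sense. It preserves first-order efficiency. Under random designs and root-$n$ prediction errors its relative gain stays bounded away from zero, whereas no choice of the CC-PPI strength has a first-order effect. For Gaussian covariates in high dimension, we also give a closed-form calibration with an explicit limiting gain, equal to $11\%$ at exact prediction.
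\end{abstract}

\section{Introduction}

Prediction-powered inference combines a small labeled sample with predictions on a larger unlabeled one \citep{ppi}. Most versions solve a corrected score equation, with a coefficient tuned to the limiting variance \citep{ppipp}. The limiting variance does not settle how such methods compare at a given sample size, as \citet{mani} show for means.

\citet{cbz} minimize the complete GMM criterion for the outcome and auxiliary moments. Their estimator, CC-PPI, moves the covariance weight a fixed half step in a direction computed from the prediction scores. Their Theorem~4.1 shows that this step lowers the risk in linear regression under three restrictions. The rows of both designs must be close to zero or to signed coordinate vectors of a common length, with frequencies per coordinate satisfying $p_U<p_L$ and $(d+2)(p_L+p_U)<3$. The errors must be Gaussian with sufficiently small variance. The predictor must be sufficiently close to the true regression function. They leave arbitrary designs as an open problem. The half step itself cannot solve it: the risk expansion in their Section~S3.8 changes sign when $(d+2)(p_L+p_U)>3$, for instance at $d=2$, $p_L=1/2$, $p_U=2/5$.

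We keep their moments, their class of covariance updates and their spectral bound, and change the rule that selects the update. The new rule, called projected calibration, is built from the derivative of the fit with respect to the responses. Theorem~\ref{thm:main} shows that it strictly lowers the risk on every design satisfying a rank condition, whatever the noise level and the prediction error. The starting fit may be uncalibrated GMM or CC-PPI at any strength. Theorem~\ref{thm:local} shows that, under random designs and accurate predictions, the gain is a nonvanishing fraction of the risk. This remains true against a CC-PPI strength chosen for each response with knowledge of the true coefficient.

The construction draws on classical decision theory. Admissible estimators of a normal mean are generalized Bayes, and hence gradients \citep{brown71}. Improvements can be sought through integration by parts \citep{stein} and the resulting differential inequality \citep{brown88}. A residual vector can make one improvement valid for all spherical laws \citep{cf}. Our risk identity belongs to this line. It turns the part of the Jacobian that a Bayes rule could not have into an explicit improvement, with the scale unknown. Rao--Blackwellization \citep{blackwell} also improves on the GMM fit, but it need not produce a bounded calibration, and we show that its relative gain vanishes in the setting of Theorem~\ref{thm:local}.

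On the GMM side, \citet{hansen} gives the efficiency bound and \citet{ns} the higher-order effects of estimated weights. \citet{am} prove inadmissibility of GMM in a different setting, that of weak identification. The range of estimates reachable by changing a weight matrix is studied by \citet{cl} and \citet{act}. Proposition~\ref{prop:ball} is a version of that idea for the present class of updates. \citet{zyl} observe that the prediction-powered rectifier reduces to least squares for linear predictors. Theorem~\ref{thm:explicit} shows that the complete criterion instead shrinks toward the predictor, in the manner of \citet{js}.

Section~\ref{sec:method} defines the method. Section~\ref{sec:identity} gives its first-order limit and exact risk, and Section~\ref{sec:improve} states the improvement theorems. All proofs are in the Supplementary Material.

\section{Projected Covariance Calibration}\label{sec:method}

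\subsection{Data and moments}

The labeled design $X\in\R^{n\times d}$ has full column rank and rows $X_i$. The unlabeled design $U\in\R^{N\times d}$ has rows $U_k$. The response is $Y\in\R^n$, and $f$ is a fixed predictor. Let $t$ be the least squares estimate and $r=Y-Xt$ its residual. Put
\[
 A=X^\top X/n,\qquad A_U=U^\top U/N,\qquad B=A_U-A,\qquad
 H=\begin{pmatrix}A\\B\end{pmatrix},\qquad T=\begin{pmatrix}I_d\\-I_d\end{pmatrix}.
\]
With the prediction score $h(x;\theta)=x\{x^\top\theta-f(x)\}$, the two moments are
\[
 m_1(\theta)=A(\theta-t),\qquad
 m_2(\theta)=\frac1N\sum_kh(U_k;\theta)-\frac1n\sum_ih(X_i;\theta).
\]
Their stack $\hg(\theta)$ is affine with derivative $H$. For $S\succ0$, let $\hb(S)$ minimize $\hg(\theta)^\top S^{-1}\hg(\theta)$ over $\R^d$.

Let $C_L$ and $C_U$ be the centered empirical covariances of $h(\cdot\,;t)$ in the two samples, with divisors $n$ and $N$. For a ridge $\eta>0$, the uncalibrated covariance of \citet{cbz} is
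\begin{equation}\label{eq:S}
 \sS=\begin{pmatrix}V&W\\W&D\end{pmatrix}\succeq\eta I,\qquad
 V=V_r+\eta I,\qquad D=C_L+\frac nNC_U+\eta I,
\end{equation}
where
\[
 V_r=\frac1n\sum_ir_i^2X_iX_i^\top,\qquad
 W=W(t,r)=\frac1n\sum_ir_i\{X_i^\top t-f(X_i)\}X_iX_i^\top .
\]
Under $Y=X\beta+\epsilon$, the risk $R_\beta(\hb)=E_\beta\|\hb-\beta\|^2$ is conditional on both designs. Matrix norms are operator norms unless marked $F$, and $s_{\min}$ is the smallest singular value.

\subsection{Protected calibrations}

A calibration replaces $\sS$ by $\sS+TKT^\top$, where $K$ is symmetric and may depend on the data. This is the class of \citet{cbz}. It leaves the covariance and cross covariance of $m_1+m_2$ unchanged. With $F=T^\top\sS^{-1}T$, their spectral protection is
\[
 \prot_\kappa(K)=F^{-1/2}\clip_{[-\kappa,\kappa]}(F^{1/2}KF^{1/2})F^{-1/2},
\]
where clipping acts on eigenvalues. It keeps the calibrated covariance between $(1-\kappa)\sS$ and $(1+\kappa)\sS$. Their path of fits is
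\[
 K_p=\prot_{1/2}(C_U-C_L),\qquad \sS_\lambda=\sS+\lambda TK_pT^\top,\qquad
 \hb_\lambda=\hb(\sS_\lambda),\qquad0\le\lambda\le1 .
\]
Thus $\hb_0$ is uncalibrated GMM and $\hb_{1/2}$ is CC-PPI.

Fix $\lambda$, and write $b=b(y)$ for $\hb_\lambda$ as a function of the response $y$. With $F_\lambda=T^\top\sS_\lambda^{-1}T$, define
\begin{equation}\label{eq:radius}
\begin{gathered}
 \mathcal A=(H^\top\sS_\lambda^{-1}H)^{-1}H^\top\sS_\lambda^{-1}TF_\lambda^{-1/2},\qquad
 \omega=F_\lambda^{-1/2}T^\top\sS_\lambda^{-1}\hg(b),\\
 \gamma=\frac15\,\frac{\tr V}{\tr V+\sqrt n\,\tr D},\qquad
 \ell=\frac\gamma2\,s_{\min}(\mathcal A)\,\|\omega\| .
\end{gathered}
\end{equation}

\begin{proposition}[Attainable displacements]\label{prop:ball}
For every $u\in\R^d$ with $\|u\|\le\ell$, the symmetric matrix $K(u)$ in \eqref{eq:K} gives a covariance $S'=\sS_\lambda+TK(u)T^\top$ such that
\[
 (1-\gamma)\sS_\lambda\preceq S'\preceq(1+\gamma)\sS_\lambda,\qquad \hb(S')=b+u .
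\]
\end{proposition}

\subsection{The projected update}

Let $\mathcal O$ be the set of responses outside the column space of $X$ near which $b$ is smooth. It is open and has full Lebesgue measure (Supplementary Section~\ref{s:method}). On $\mathcal O$, let $J=\nabla b\in\R^{d\times n}$ be the Jacobian and put
\[
 \nu=\frac{y-Xb}{\|y-Xb\|},\qquad P=I_n-\nu\nu^\top .
\]
Since $\nu$ is outside the column space, $X^\top PX\succ0$. Hence a unique symmetric $\Sigma$ solves
\begin{equation}\label{eq:lyap}
 \Sigma X^\top PX+X^\top PX\Sigma=JPX+(JPX)^\top .
\end{equation}
The \emph{projected Jacobian} is
\[
 \Phi=(J-\Sigma X^\top)P\quad\text{on }\mathcal O,\qquad \Phi=0\quad\text{elsewhere}.
\]
Let $\dv\Phi\in\R^d$ be its row-wise divergence. Put
\[
 \chi_0=\min\Bigl\{\frac{\|\Phi\|_F}{\|\dv\Phi\|},\frac{\ell}{\|\Phi\|_F}\Bigr\}
\]
where $\Phi\ne0$, with $c/0=\infty$, and put $\chi_0=0$ where $\Phi=0$. The largest $1$-Lipschitz function below $\chi_0$ is $\chi(y)=\inf_{y'}\{\chi_0(y')+\|y-y'\|\}$. Define
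\begin{equation}\label{eq:u}
 u=\tfrac19\dv(\chi^2\Phi)=\tfrac19(2\chi\,\Phi\nabla\chi+\chi^2\dv\Phi),
\end{equation}
with $u=0$ where $\chi$ vanishes or is not differentiable. From $\|\nabla\chi\|\le1$ and $\chi\le\chi_0$ we get
\begin{equation}\label{eq:ubound}
 \|u\|\le\tfrac13\chi\|\Phi\|_F\le\tfrac13\ell .
\end{equation}
Proposition~\ref{prop:ball} therefore applies. The \emph{projected calibration} and its fit are
\[
 \sS^\sharp_\lambda=\sS_\lambda+TK(u)T^\top,\qquad
 \hb^\sharp_\lambda=\hb(\sS^\sharp_\lambda)=\hb_\lambda+u .
\]
The rule uses neither $\beta$ nor the error law. At $\lambda=0$ it satisfies $\frac45\sS\preceq\sS_0^\sharp\preceq\frac65\sS$, inside the range $[\frac34,\frac54]$ used by CC-PPI. At $\lambda=1/2$ it satisfies $\frac35\sS\preceq\sS_{1/2}^\sharp\preceq\frac32\sS$, within the original cap $\kappa=1/2$.

\section{First-Order Efficiency and Exact Risk}\label{sec:identity}

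\subsection{The regular limit}

The first result does not assume a linear mean or spherical errors. Its hypotheses are those of regular GMM, with $\beta$ the linear projection coefficient.

\begin{theorem}[Efficiency of projected calibration]\label{thm:eff}
Suppose that $H\to_pH_0$ of full column rank, $\sS\to_p\Omega\succ0$, $C_U-C_L\to_p0$ and $\sqrt n\,\hg(\beta)\Rightarrow N(0,\Omega)$. Then $\hb_\lambda^\sharp-\hb_\lambda=O_p(n^{-1})$ and
\[
 \sqrt n(\hb^\sharp_\lambda-\beta)\Rightarrow N\{0,(H_0^\top\Omega^{-1}H_0)^{-1}\}.
\]
\end{theorem}

\subsection{A risk identity}

\begin{theorem}[Exact gain]\label{thm:identity}
Let $Y=X\beta+\epsilon$, where $\epsilon$ has a spherically symmetric density and $E\|\epsilon\|^4<\infty$. For all $X,U,f,\eta,\lambda$ as above and every $\beta$, both risks below are finite and
\begin{equation}\label{eq:gain}
 R_\beta(\hb_\lambda)-R_\beta(\hb^\sharp_\lambda)
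 =E_\beta\bigl\{\tfrac29\chi^2\|\Phi\|_F^2-\|u\|^2\bigr\}
 \ge\tfrac19E_\beta\bigl\{\chi^2\|\Phi\|_F^2\bigr\}.
\end{equation}
\end{theorem}

The matrix $\Phi$ annihilates $y-Xb$, and $\Phi X$ is antisymmetric. Together these facts give $(b-\beta)^\top\Phi(y-X\beta)=0$ for every $\beta$. The derivative of the error density therefore drops out when the cross term of the loss is integrated by parts. What remains is an unbiased estimate of the gain that is nonnegative at every response.

\section{Improvement in Linear Regression}\label{sec:improve}

\subsection{Arbitrary fixed designs}

We use the following rank condition.
\begin{itemize}
\item[(A)] $d\ge2$ and $n\ge d+2$. The matrix $X$ keeps rank $d$ when any one row is deleted. The matrices $A_U$ and $A_U-A$ are nonsingular.
\end{itemize}

\begin{theorem}[Uniform finite-sample improvement]\label{thm:main}
Assume (A). Let $Y=X\beta+\epsilon$, where $\epsilon$ has an everywhere positive spherically symmetric density and $E\|\epsilon\|^4<\infty$. This includes $N(0,\sigma^2I_n)$ for every $\sigma>0$. Then, for every predictor $f$, ridge $\eta>0$ and strength $\lambda\in[0,1]$,
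\[
 R_\beta(\hb_\lambda^\sharp)<R_\beta(\hb_\lambda)\qquad\text{for all }\beta\in\R^d .
\]
In particular, $\hb_0^\sharp$ strictly dominates uncalibrated GMM, and $\hb_{1/2}^\sharp$ strictly dominates CC-PPI.
\end{theorem}

Condition (A) holds for all the coordinate designs in Theorem~4.1 of \citet{cbz}, and for their small perturbations. Throughout the range of that theorem we thus obtain
\[
 R_\beta(\hb_{1/2}^\sharp)<R_\beta(\hb_{1/2})<R_\beta(\hb_0).
\]
For $d\ge2$, $n\ge d+2$ and $N\ge d$, condition (A) also holds almost surely for independent covariates with a density, with or without an intercept. Some condition on the designs is needed. If $A_U=A$ and $f$ is linear, then $m_2\equiv0$ and every weight returns $t$.

Evaluating $\chi$ requires a minimization over $\R^n$. For most designs, a partial Rao--Blackwell step gives strict domination in closed form, at the cost of one more GMM fit. Put $Y'=Xt-r$, $\Delta=b(Y')-b(Y)$ and
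\[
 w=\min\{1/2,\ \ell(Y)/\|\Delta\|,\ \ell(Y')/\|\Delta\|\},
\]
with $w=0$ if $\Delta=0$. By Proposition~\ref{prop:ball}, $\hb^\flat_\lambda=\hb_\lambda+w\Delta$ is also a calibrated fit, with the same spectral bound.

\begin{proposition}[Reflected calibration]\label{prop:reflect}
Under the assumptions of Theorem~\ref{thm:main},
\[
 R_\beta(\hb_\lambda)-R_\beta(\hb^\flat_\lambda)=E_\beta\{w(1-w)\|\Delta\|^2\}.
\]
The gain is positive for every $\beta$ if the nonzero rows of $X$ take more than $d$ values up to sign.
\end{proposition}

\subsection{Random designs}

We next measure the gain when the prediction error is comparable to the sampling error. The limiting covariance is then singular, so Theorem~\ref{thm:eff} does not apply.
\begin{itemize}
\item[(B)] The rows of $X$ and $U$ are iid with a finite fourth moment, and $d\ge2$ is fixed. Either a row has a density on $\R^d$, or its first entry is $1$ and the other entries have a joint density. The errors are $N(0,\sigma^2I_n)$, independent of the designs, with any fixed $\sigma>0$. Also $f(x)=x^\top\alpha$, $\eta=n^{-2}$ and $n/N\to\rho\in[0,\infty)$.
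\end{itemize}

\begin{theorem}[Constant-factor improvement]\label{thm:local}
Assume (B), and fix $\lambda\in[0,1]$, $\bar\delta<\infty$ and $\varepsilon>0$. There is $c>0$ such that, for all large $n$, with probability at least $1-\varepsilon$ over the designs,
\[
 R_\beta(\hb^\sharp_\lambda)\le(1-c)\,E_\beta\min_{0\le\lambda'\le1}\|\hb_{\lambda'}-\beta\|^2
 \qquad\text{for all }\beta\text{ with }\|\beta-\alpha\|\le\bar\delta/\sqrt n .
\]
\end{theorem}

The minimum is inside the expectation, so the comparison covers every data-dependent strength. The whole path $\hb_{\lambda'}$ has one limit, which is a function of $t$ and the designs alone (Lemma~\ref{lem:limit}). Neither strength selection nor Rao--Blackwellization therefore changes the risk to first order. That limit is not a gradient field, and projected calibration gains from this fact.

\subsection{Explicit gains for Gaussian covariates}

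The constant in Theorem~\ref{thm:local} is not explicit. In high dimension, a simpler update has a computable first-order gain. For isotropic covariates, the \emph{matched calibration} moves the auxiliary covariance toward a multiple of $B^2$:
\[
 \hb^{\rm M}=\hb\bigl\{\sS+T\prot_{1/4}(\widehat sB^2-D)T^\top\bigr\},\qquad
 \widehat s=\bigl(n\|t-\alpha\|^2/d-\|r\|^2/n\bigr)_+ .
\]
Its spectral range is that of CC-PPI. For $\vartheta\ge0$, let $\mu_\vartheta$ be the centered semicircle law with variance $1/(1+\vartheta)$, and put
\[
 k_\kappa=\clip_{[1-\kappa,1+\kappa]},\qquad
 \psi_\kappa(x)=\frac1{1+x^2/k_\kappa(\vartheta x^2)},\qquad
 \mathcal Q_\kappa(\vartheta)=\int\{\psi_\kappa^2+\vartheta(1-\psi_\kappa)^2\}\,d\mu_\vartheta .
\]

\begin{theorem}[Limiting risk ratios]\label{thm:explicit}
Assume (B) with $N(0,I_d)$ rows, and let $\sqrt n(\beta-\alpha)\to\delta_d$. Let $\hb^P$ solve $m_1+\widehat Lm_2=0$, where $\widehat L$ is any data-dependent $d\times d$ matrix whose norm is bounded by a constant. As $n\to\infty$, the ratios
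\[
 R_\beta(\hb_\lambda)/R_\beta(\hb^P)\qquad\text{and}\qquad R_\beta(\hb^{\rm M})/R_\beta(\hb^P)
\]
converge in distribution. If $\delta_d=0$, the first limit is almost surely less than one. If $d\to\infty$ with $\|\delta_d\|^2/(d\sigma^2)\to\vartheta\in[0,\infty)$, the two limits converge in probability to $\mathcal Q_0(\vartheta)$ and $\mathcal Q_{1/4}(\vartheta)$. For every $\vartheta$,
\begin{equation}\label{eq:Q}
 \mathcal Q_{1/4}(\vartheta)<\mathcal Q_0(\vartheta)=1-\frac{2(q-1)^2(q+2)}{q(q+1)^2}<1,\qquad
 q=\sqrt{1+\frac4{1+\vartheta}} .
\end{equation}
\end{theorem}

At exact prediction, $\mathcal Q_0(0)=1/\sqrt5\approx0.447$ and $\mathcal Q_{1/4}(0)=\sqrt{3/19}\approx0.397$. Matched calibration then saves $11\%$ of the risk of GMM and of CC-PPI.

The roots $\hb^P$ include least squares and PPI++ with a coefficient in $[0,1]$. Theorem~3.2 of \citet{cbz} compares full GMM with bounded scalar roots on orthogonal designs at low noise. Theorem~\ref{thm:explicit} gives an asymptotic counterpart for random designs, all noise levels and matrix coefficients. It also suggests an explanation for their Table~1. At $d=20$ and $n=100,500,2000$ they report ratios $0.53$, $0.65$, $0.86$, while \eqref{eq:Q} at the corresponding $\vartheta=0.2,1,4$ gives $0.52$, $0.69$, $0.89$. Their covariates are correlated, so this agreement is only indicative.

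\section{Discussion}

In linear regression with spherical errors, the benefit of covariance calibration does not require a coordinate design, low noise or an accurate predictor. A bounded update from the existing class improves every fixed-strength fit at every parameter value. Its gain is of first order for accurate predictions, and it leaves the regular efficient limit intact.

The results have limits. They concern new updates, and do not assert that the half step of CC-PPI always helps. Projected calibration is costly to compute, and its gain may be numerically small. Each closed-form update has only one of its two risk guarantees: reflection dominates in finite samples, while matching has a first-order gain in the high-dimensional limit. We report no numerical experiments. The risk identity uses spherical errors and a continuous response, so domination under heteroskedasticity and in logistic regression remains open.

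\clearpage
\begin{center}{\Large\bfseries Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Throughout, $\mathcal V$ denotes the column space of $X$.

\section{Method derivations and first-order theory}\label{s:method}

\subsection{Regularity of the starting fit}

Eigenvalue clipping is the Frobenius projection onto a convex set, so it is Lipschitz. All other operations that define $b$ are smooth, because $\sS_\lambda\succeq\eta I/2$. Hence $b$ is locally Lipschitz and $\ell$ is continuous.

The multiplicities of $\pm1/2$ as eigenvalues of $F^{1/2}(C_U-C_L)F^{1/2}$ are the coranks of $F(C_U-C_L)\mp I/2$. These matrices are rational in $y$, so their ranks are constant off a closed null set. Near a point outside that set, the eigenvalues close to $\pm1/2$ are exactly $\pm1/2$. There, clipping agrees on the spectrum with a fixed function that is analytic near the spectrum, and $b$ is smooth. Thus $\mathcal O$ has full measure.

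Put $\widetilde H=\sS_\lambda^{-1/2}H$, let $\widetilde H^+$ be its pseudoinverse, and set
\[
 \Pi=I-\widetilde H\widetilde H^+,\qquad
 Q=\sS_\lambda^{-1/2}TF_\lambda^{-1/2},\qquad \xi=\sS_\lambda^{-1/2}\hg(b).
\]
Then $Q^\top Q=I$, $\widetilde H^\top\xi=0$, $\mathcal A=\widetilde H^+Q$ and $\omega=Q^\top\xi$. For every $\theta$ we have $b-\theta=-\widetilde H^+\sS_\lambda^{-1/2}\hg(\theta)$ and $\|\xi\|\le\|\sS_\lambda^{-1/2}\hg(\theta)\|$. Therefore
\begin{equation}\label{eq:growth}
 \max\{\|b-\theta\|,\ \ell/\gamma\}\le s_{\min}(H)^{-1}\|\sS_\lambda\|^{1/2}\|\sS_\lambda^{-1/2}\hg(\theta)\| .
\end{equation}
The matrix $\sS$ is quadratic in $y$, and $\hg(0)$ is affine in $y$. Taking $\theta=0$ gives
\begin{equation}\label{eq:growth2}
 \|b(y)\|+\ell(y)\le C(1+\|y\|^2).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:ball}}

Set $K(0)=0$. If $u\ne0$, then $\ell>0$, so $\mathcal A$ is invertible and $\omega\neq0$. Put $k=\mathcal A^{-1}u$ and $\omega'=\omega-Q^\top\Pi Qk$. Then $\|k\|\le\gamma\|\omega\|/2$ and $\|\omega'\|\ge\|\omega\|/2$. Let $O$ be the Householder reflection that takes $\omega'/\|\omega'\|$ to $k/\|k\|$, or the identity if these vectors agree. Define
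\begin{equation}\label{eq:K}
 \widetilde K=\frac{\|k\|}{\|\omega'\|}O,\qquad K(u)=F_\lambda^{-1/2}\widetilde KF_\lambda^{-1/2}.
\end{equation}
The matrix $\widetilde K$ is symmetric, $\|\widetilde K\|\le\gamma$ and $\widetilde K\omega'=k$. Since $S'=\sS_\lambda^{1/2}(I+Q\widetilde KQ^\top)\sS_\lambda^{1/2}$, the spectral bound holds.

Let $\xi'=\xi-\Pi Qk$. Then $Q^\top\xi'=\omega'$, and
\[
 (I+Q\widetilde KQ^\top)\xi'=\xi+(I-\Pi)Qk=\xi+\widetilde Hu=\sS_\lambda^{-1/2}\hg(b+u).
\]
Hence $H^\top S'^{-1}\hg(b+u)=\widetilde H^\top\xi'=0$. This is the normal equation for $\hb(S')$. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

The hypotheses give $K_p\to_p0$, $\sS_\lambda\to_p\Omega$ and $\gamma=O_p(n^{-1/2})$. By \eqref{eq:growth} at $\theta=\beta$, we have $\|u\|\le\ell=O_p(n^{-1})$. The limit law follows from Slutsky's theorem and
\[
 \hb_\lambda-\beta=-(H^\top\sS_\lambda^{-1}H)^{-1}H^\top\sS_\lambda^{-1}\hg(\beta).\tag*{\qed}
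\]

\section{Proof of the risk identity}

We prove Theorem~\ref{thm:identity}. On $\mathcal O$ we have $\Phi P=\Phi$, so $\Phi(y-Xb)=0$. By \eqref{eq:lyap}, the matrix $\Phi X=JPX-\Sigma X^\top PX$ is antisymmetric. Writing $y-X\beta=(y-Xb)+X(b-\beta)$ gives
\begin{equation}\label{eq:cancel}
 (b-\beta)^\top\Phi(y-X\beta)=0 .
\end{equation}
Also $J-\Phi=J(I-P)+\Sigma X^\top P$. The first term is Frobenius-orthogonal to $\Phi$ because $\Phi(I-P)=0$. So is the second, because $\tr(\Phi X\Sigma)=0$. Thus
\begin{equation}\label{eq:proj}
 \langle\Phi,J\rangle_F=\|\Phi\|_F^2 .
\end{equation}

For $\varepsilon>0$, let $\chi_\varepsilon=(\chi-\varepsilon)_+$. The function $\chi$ is continuous and vanishes off $\mathcal O$, so $\chi_\varepsilon^2\Phi$ is locally Lipschitz on all of $\R^n$. Take $p\in C_c^1(\R)$, and write $p$ and $p'$ for the values at $\|y-X\beta\|^2$. Integration by parts, followed by \eqref{eq:cancel} and \eqref{eq:proj}, gives
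\begin{align*}
 \int\langle\dv(\chi_\varepsilon^2\Phi),b-\beta\rangle\,p\,dy
 &=-\int\chi_\varepsilon^2\bigl\{\langle\Phi,J\rangle_F\,p+2(b-\beta)^\top\Phi(y-X\beta)\,p'\bigr\}dy\\
 &=-\int\chi_\varepsilon^2\|\Phi\|_F^2\,p\,dy .
\end{align*}
As in \eqref{eq:ubound}, we have $\|\dv(\chi_\varepsilon^2\Phi)\|\le3\ell$ almost everywhere and $\chi_\varepsilon\|\Phi\|_F\le\ell$. Moreover $\dv(\chi_\varepsilon^2\Phi)\to9u$ almost everywhere as $\varepsilon\to0$. Dominated convergence gives
\[
 \int\bigl\{\langle u,b-\beta\rangle+\tfrac19\chi^2\|\Phi\|_F^2\bigr\}\,p(\|y-X\beta\|^2)\,dy=0 .
\]
Since $p$ is arbitrary, the expression in braces integrates to zero over almost every sphere centered at $X\beta$. By \eqref{eq:growth2}, it is bounded by $C(1+\|y\|^4)$, as are both losses. Averaging over the radius gives
\[
 E_\beta\langle u,b-\beta\rangle=-\tfrac19E_\beta\{\chi^2\|\Phi\|_F^2\}.
\]
Expanding $\|b+u-\beta\|^2$ proves the equality in \eqref{eq:gain}. The inequality follows from \eqref{eq:ubound}. \qed

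\section{Strict improvement on fixed designs}

Assume (A). Since $B$ is nonsingular, $m_2(\theta)=B(\theta-\alpha)$ for a unique $\alpha$, whether or not $f$ is linear. No coordinate vector lies in $\mathcal V$, so the vectors with no zero entry are dense in $\mathcal V^\perp$. For each such $r$ we have $V_r\succ0$.

\subsection{A dual form of the fit}

Let
\[
 \mathcal N=\begin{pmatrix}A^{-1}B\\-I\end{pmatrix},\qquad M=\mathcal N^\top\sS_\lambda\mathcal N .
\]
The columns of $\mathcal N$ span $\ker H^\top$. Also $T^\top\mathcal N=A^{-1}A_U$, and $\mathcal N^\top\hg(\theta)=-B(t-\alpha)$ for all $\theta$. The normal equation places $\sS_\lambda^{-1}\hg(b)$ in the range of $\mathcal N$, so
\begin{equation}\label{eq:dual}
 \hg(b)=-\sS_\lambda\mathcal NM^{-1}B(t-\alpha).
\end{equation}
The second block of this equation is
\begin{equation}\label{eq:second}
 B(b-\alpha)=\{D+\lambda K_pA^{-1}A_U-WA^{-1}B\}M^{-1}B(t-\alpha).
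\end{equation}

\begin{lemma}\label{lem:radius}
The radius $\ell$ is positive almost everywhere.
\end{lemma}
\begin{proof}
By \eqref{eq:dual}, $F_\lambda^{1/2}\omega=-A^{-1}A_UM^{-1}B(t-\alpha)$, which is nonzero when $t\ne\alpha$.

If $\mathcal A$ is singular, then $H^\top\sS_\lambda^{-1}Tk=0$ for some $k\ne0$. Hence $Tk=\sS_\lambda\mathcal Nc$ for some $c\ne0$. Multiplying by $(I,I)$, which annihilates $T$, shows that $(V+W)A^{-1}B-W-D$ is singular. The determinant of this matrix is a polynomial in $y$. Along $y=Xt+sr$, its coefficient of $s^{2d}$ is $\det(V_rA^{-1}B)$, which is nonzero when $V_r\succ0$. Its zero set is therefore null.
\end{proof}

\subsection{Dependence on the residual direction}

\begin{lemma}\label{lem:direction}
\textup{(i)} If $b(Xt+r)=b(Xt-r)$ for all $t$ and all $r\perp\mathcal V$, then $W\equiv0$, and the nonzero rows of $X$ take exactly $d$ values up to sign.

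\textup{(ii)} The fit $b(Xt+r)$ is not a function of $(t,\|r\|)$ alone.
\end{lemma}

\begin{proof}
Fix $t$ and $r\perp\mathcal V$ with $V_r\succ0$. Let $y=Xt+sr$ with $s\to\infty$. The matrices $D$, $C_L$ and $C_U$ do not depend on $s$. From $\sS^{-1}\succeq\diag(0,D^{-1})$ we get $F\succeq D^{-1}$, and so $\|K_p\|\le\|D\|/2$. Hence $M/s^2\to BA^{-1}V_rA^{-1}B$, and
\begin{equation}\label{eq:Mlimit}
 s^2M^{-1}B(t-\alpha)\to B^{-1}AV_r^{-1}A(t-\alpha).
\end{equation}

(i) Put $v=t-\alpha$ and $\Xi=V_r^{-1}A$. By \eqref{eq:second} and \eqref{eq:Mlimit}, $sB(b-\alpha)\to-W(t,r)\Xi v$. This limit is odd in $r$, so the hypothesis makes it zero for every $v$. Write
\begin{equation}\label{eq:tensor}
 W(t,r)=W(\alpha,r)+\mathcal T_r(v),\qquad
 \mathcal T_r(v)=\frac1n\sum_ir_i(X_i^\top v)X_iX_i^\top .
\end{equation}
The part of the limit that is linear in $v$ gives $W(\alpha,r)=0$. Since the tensor $\mathcal T_r$ is symmetric, the quadratic part gives $v^\top\mathcal T_r(c)\Xi v=0$ for all $c$ and $v$. Thus $\mathcal T_r(c)\Xi+\Xi^\top\mathcal T_r(c)=0$. The eigenvalues of $\Xi$ are positive, so this Lyapunov equation forces $\mathcal T_r(c)=0$. By density, $W\equiv0$ and $\mathcal T_r=0$ for every $r\perp\mathcal V$.

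The last statement says that $\mathcal V$ is invariant under each diagonal matrix $\diag(X_{ij}X_{ik})_{i\le n}$. Group the indices $i$ by the value of $X_iX_i^\top$. The coordinate projection onto each group is a polynomial in these diagonal matrices. Hence $\mathcal V$ is the direct sum of its projections onto the groups. On a group $I_j$ of nonzero rows we have $X_i=\pm a_j$, so the projection is the line spanned by the vector of signs. There are therefore exactly $d$ such groups, and $a_1,\dots,a_d$ is a basis.

(ii) Suppose that $b$ is a function of $(t,\|r\|)$. Then (i) applies, and $|I_j|\ge2$ by (A). The space $\mathcal V^\perp$ consists of the vectors orthogonal to each sign vector. The identity $W(0,r)=0$ gives $\sum_{i\in I_j}r_if(X_i)=0$ for all $j$ and all $r\perp\mathcal V$. So the predictions on $I_j$ are proportional to the signs. It follows that some $t_0$ satisfies $f(X_i)=X_i^\top t_0$ for all nonzero rows. In particular, $C_L=0$ at $t=t_0$.

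Since $W=0$, we have $F=V^{-1}+D^{-1}\to D^{-1}$ as $s\to\infty$. Therefore
\[
 K_p\to K_\infty(t)=D^{1/2}\clip_{[-1/2,1/2]}\{D^{-1/2}(C_U-C_L)D^{-1/2}\}D^{1/2}.
\]
Put $L(t)=D+\lambda K_\infty(t)A^{-1}A_U$, which does not depend on $r$. If $L(t_0)=0$, then $\lambda D^{-1}K_\infty(t_0)=-A_U^{-1}A$. The left side has nonnegative trace because $K_\infty(t_0)\succeq0$, while the right side has negative trace. Hence $L(t_0)\ne0$.

Let $a_j^*$ be the dual basis. By continuity we can choose $t$ with $L(t)\ne0$ and $a_j^{*\top}A(t-\alpha)\ne0$ for every $j$. We have $V_r=\sum_jc_ja_ja_j^\top$, where $c_j=n^{-1}\sum_{i\in I_j}r_i^2$. Equations \eqref{eq:second} and \eqref{eq:Mlimit} now give
\[
 s^2B(b-\alpha)\to\sum_{j=1}^d\frac{a_j^{*\top}A(t-\alpha)}{c_j}\,L(t)B^{-1}Aa_j^* .
\]
At least one summand is nonzero. On the sphere $\|r\|=1$, the vector $(c_j)$ takes every positive value with sum $1/n$. Since $d\ge2$, we can send the $c_j$ of a nonzero summand to zero while the others stay bounded below. The limit is thus not constant on that sphere, a contradiction.
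\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:reflect}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\Phi\equiv0$. Let $\Theta$ be an antisymmetric $n\times n$ matrix with $\Theta X=0$. The vector $\Theta y$ is orthogonal to $\mathcal V$ and to $y$, and hence to $\nu$. So $J\Theta y=\Phi\Theta y=0$ on $\mathcal O$. The flow $e^{s\Theta}$ preserves Lebesgue measure, and $b$ is locally Lipschitz. By Fubini's theorem, $b(e^\Theta y)=b(y)$ for almost every $y$, and then for every $y$ by continuity. Since $\dim\mathcal V^\perp\ge2$, these rotations act transitively on the spheres of $\mathcal V^\perp$. This contradicts Lemma~\ref{lem:direction}(ii).

Thus $\{\Phi\ne0\}$ is a nonempty open set. By Lemma~\ref{lem:radius}, it contains a point at which $\ell>0$. Near that point $\chi_0$ is bounded below, so $\chi\|\Phi\|_F>0$ on a nonempty open set. This set has positive probability for every $\beta$, and \eqref{eq:gain} completes the proof.
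\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reflect}]
The map $Y\mapsto Y'$ is an orthogonal involution that fixes $X\beta$, so it preserves the law of $Y$. It preserves $w$ and changes the sign of $\Delta$. The displacements therefore lower the sum of the losses at $Y$ and $Y'$ by $2w(1-w)\|\Delta\|^2$, which proves the formula. Under the condition on the rows, Lemma~\ref{lem:direction}(i) gives $\Delta\ne0$ on a nonempty open set. By Lemma~\ref{lem:radius}, $w>0$ almost everywhere on that set.
\end{proof}

\section{Random-design analysis}

Assume (B). Let $\zeta_i$ collect the products $X_{ij}X_{ik}$ for $j\le k$, omitting the constant one when there is an intercept. The density assumption gives $\Cov(\zeta_i)\succ0$. Let $\mathbb S$ be the space of symmetric $d\times d$ matrices, with the $(1,1)$ entry set to zero when there is an intercept. By the central limit theorem, $G_n=\sqrt nB$ converges in law to a Gaussian matrix with a density on $\mathbb S$.

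\subsection{The limiting fit}

Put $\bar A=E(X_1X_1^\top)$ and $\mathcal D(z)=(1+\rho)\Cov(X_1X_1^\top z)$. If $z$ is not a multiple of the first coordinate vector $e_1$, then $(X_1^\top c)(X_1^\top z)$ is not almost surely constant for any $c\ne0$. Hence $\mathcal D(z)\succ0$. For such $z$, and for $G\in\mathbb S$, define
\[
 \phi_G(z)=\{\bar A+\sigma^2G\mathcal D(z)^{-1}G\}^{-1}\bar Az,\qquad
 \mathcal L(G,\delta)=E\|\phi_G(Z)-\delta\|^2,\quad Z\sim N(\delta,\sigma^2\bar A^{-1}).
\]
We have $\|\phi_G(z)\|\le C\|z\|$ uniformly in $G$, so $\mathcal L$ is finite and continuous.

\begin{lemma}\label{lem:curl}
There is an open set $\mathcal G\subset\mathbb S$ of full measure such that each $G\in\mathcal G$ is nonsingular and $\nabla\phi_G(z_0)\bar A^{-1}$ is not symmetric for some $z_0\notin\R e_1$.
\end{lemma}
\begin{proof}
For nonsingular $G$, the map $z\mapsto s^{-3}\phi_G(sz)$ converges as $s\to0$, together with its derivative, to $\sigma^{-2}G^{-1}\mathcal D(z)G^{-1}\bar Az$. So if $\nabla\phi_G\bar A^{-1}$ is everywhere symmetric, the same holds for the cubic field $\adj(G)\mathcal D(z)\adj(G)\bar Az$. The latter condition is a system of polynomial equations in $G$. It suffices to find one $G\in\mathbb S$, singular or not, that violates it.

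Take $G=I-e_1e_1^\top$, so that $\adj(G)=e_1e_1^\top$. The field becomes $e_1p(z)$ with $p(z)=\mathcal D_{11}(z)\,e_1^\top\bar Az$. Symmetry would make $\nabla p$ everywhere parallel to $\bar Ae_1$. Then $p$ would be a multiple of $(e_1^\top\bar Az)^3$, and $\mathcal D_{11}$ would vanish on the hyperplane $e_1^\top\bar Az=0$. Since $d\ge2$, that hyperplane contains a vector outside $\R e_1$, a contradiction.

Finally, $\det G$ is not identically zero on $\mathbb S$. Let $\mathcal G$ be the complement of these two proper algebraic sets.
\end{proof}

\subsection{Convergence of the risks}

Call a deterministic sequence of designs and coefficients, possibly along a subsequence of $n$, \emph{regular} if
\begin{itemize}
\item the empirical moments of order at most four converge to their population values in both samples, and
\item $G_n\to G\in\mathcal G$ and $\sqrt n(\beta-\alpha)\to\delta$.
\end{itemize}
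When there is an intercept, the designs are understood to contain it. Along a regular sequence, $\sum_i\|X_i\|^4=O(n)$, and therefore
\begin{equation}\label{eq:rows}
 \max_i\|X_i\|^2=O(n^{1/2}),\qquad\sum_i\|X_i\|^6=O(n^{3/2}).
\end{equation}

Let $z=\sqrt n(t-\alpha)$. With $\mathcal T_r$ as in \eqref{eq:tensor}, define the finite-dimensional statistic
\[
 \mathbf s=(z,\ V_r,\ \mathcal T_r,\ \|r\|^2/n),\qquad\text{and put}\quad
 \mathbf s_0(z)=(z,\ \sigma^2\bar A,\ 0,\ \sigma^2).
\]
The vector $z$ is Gaussian and converges in law to $Z$. The other entries of $\mathbf s$ are polynomials of degree at most two in $\epsilon$. Their means converge to the entries of $\mathbf s_0$, by \eqref{eq:rows} and because the leverages sum to $d$. Their variances are $O(n^{-1})$ for $V_r$ and $\|r\|^2/n$, and $O(n^{-2}\sum_i\|X_i\|^6)=O(n^{-1/2})$ for $\mathcal T_r$. For Gaussian polynomials of bounded degree, every $L^k$ norm is at most a constant times the $L^2$ norm \citep[Chapter~5]{janson}. Consequently $\mathbf s$ is bounded in every $L^k$, and
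\begin{equation}\label{eq:conc}
 \Pr\{\|\mathbf s-\mathbf s_0(z)\|>\varepsilon\}=O(n^{-k})\qquad\text{for all }\varepsilon,k>0 .
\end{equation}

Rescale the moments by $\Lambda=\diag(I,\sqrt nI)$, and write $\phi=\sqrt n(\theta-\alpha)$. Then
\begin{equation}\label{eq:rescale}
 \sqrt n\Lambda\hg=\begin{pmatrix}A(\phi-z)\\G_n\phi\end{pmatrix},\qquad
 \Lambda\sS\Lambda=\begin{pmatrix}V&\mathcal T_r(z)\\\mathcal T_r(z)&nD\end{pmatrix},\qquad
 \frac{\Lambda T}{\sqrt n}=\begin{pmatrix}n^{-1/2}I\\-I\end{pmatrix}.
\end{equation}
The matrices $nD$ and $n(C_U-C_L)$ are quadratic polynomials in $z$. They converge coefficientwise to $\mathcal D(z)$ and $0$.

Fix $z_0\notin\R e_1$. On a small neighborhood of $\mathbf s_0(z_0)$, and for large $n$, the matrix $\Lambda\sS\Lambda$ is uniformly positive definite and $F/n$ is bounded. Clipping in $K_p$ is then inactive. On that neighborhood,
\begin{equation}\label{eq:Psi}
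 \hb_\lambda=\alpha+n^{-1/2}\Psi_{n,\lambda}(\mathbf s),
\end{equation}
where the rational functions $\Psi_{n,\lambda}$ converge with all derivatives, uniformly in $\lambda$, to one function $\Psi$. By \eqref{eq:rescale}, $\Psi(\mathbf s_0(z))=\phi_G(z)$.

\begin{lemma}\label{lem:limit}
Along a regular sequence, $\sup_\lambda\|\sqrt n(\hb_\lambda-\alpha)-\phi_G(z)\|\to0$ in $L^2$. Hence $nR_\beta(\hb_\lambda)$ and $nE_\beta\min_{\lambda'}\|\hb_{\lambda'}-\beta\|^2$ both converge to $\mathcal L(G,\delta)>0$.
\end{lemma}
\begin{proof}
Convergence in probability follows from \eqref{eq:conc} and \eqref{eq:Psi}, since $Z\notin\R e_1$ almost surely. The limit is positive because $\phi_G$ is not constant. It remains to prove uniform integrability.

Let $\sS/2\preceq S'\preceq3\sS/2$ and $\theta'=\hb(S')$. Comparing the criterion at $\theta'$ and at $\alpha$, where $m_2$ vanishes, gives
\[
 m_1(\theta')^\top V^{-1}m_1(\theta')\le\hg(\theta')^\top\sS^{-1}\hg(\theta')
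 \le3\,m_1(\alpha)^\top(V-WD^{-1}W)^{-1}m_1(\alpha).
\]
Thus, uniformly in $S'$,
\begin{equation}\label{eq:envelope}
 n\|\theta'-t\|^2\le C\|V\|\,\|(V-WD^{-1}W)^{-1}\|\,\|z\|^2 .
\end{equation}
For $c'\in\R^d$, write $(X_i^\top c')X_i^\top(t-\alpha)=a^\top\zeta_i+a_0$. Since $X^\top r=0$, we have $|c^\top Wc'|\le C\|c\|\|a\|\|\mathcal T_r\|$. For large $n$ we also have $c'^\top Dc'\ge c'^\top C_Lc'\ge\|a\|^2/C$, because $\Cov(\zeta_i)\succ0$. Hence $\|WD^{-1}W\|\le C\|\mathcal T_r\|^2$.

By \eqref{eq:conc}, the inverse in \eqref{eq:envelope} is therefore bounded by a constant outside an event of probability $O(n^{-k})$, for every $k$. It never exceeds $\eta^{-1}=n^2$. The right side of \eqref{eq:envelope} is thus bounded in every $L^k$.
\end{proof}

\subsection{A lower bound for the gain}

\begin{lemma}\label{lem:gain}
Along a regular sequence, $\liminf nE_\beta\{\chi^2\|\Phi\|_F^2\}>0$.
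\end{lemma}
\begin{proof}
Take $z_0$ from Lemma~\ref{lem:curl}, and put $\mathcal B(\varepsilon)=\{y:\|\mathbf s(y)-\mathbf s_0(z_0)\|<\varepsilon\}$. We fix a sufficiently small $\varepsilon$ and take $n$ large. Then \eqref{eq:Psi} holds on $\mathcal B(2\varepsilon)$, which lies in $\mathcal O$. All bounds below are uniform on $\mathcal B(2\varepsilon)$, and $c$ denotes positive constants. Write $\|\cdot\|_*$ for the nuclear norm.

\emph{Step 1: derivatives of the fit.} Each entry $s_a$ of $\mathbf s$ satisfies
\begin{equation}\label{eq:three}
 \|\nabla s_a\|=O(1),\qquad\|\nabla^2s_a\|_*=O(1),\qquad\langle\nabla s_a,y-Xb\rangle=O(1).
\end{equation}
Indeed, $z$ and $\mathcal T_r$ are linear in $y$, with gradients of orders $1$ and $n^{-1/4}$. An entry of $V_r$ has a gradient of norm at most $2n^{-1}\|r\|\max_i\|X_i\|^2$. Its Hessian has nuclear norm at most $2n^{-1}\sum_i\|X_i\|^2$. The entry $\|r\|^2/n$ is treated in the same way. For the third bound, write $y-Xb=r+X(t-b)$. The derivative along $r$ is bounded by Euler's identity for homogeneous functions. The direction $X(t-b)$ changes only $z$, at the bounded rate $\sqrt n(t-b)$.

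We have $\|y-Xb\|\asymp\sqrt n$ and $\|X\|\asymp\sqrt n$. By \eqref{eq:Psi}, \eqref{eq:three} and the chain rule,
\[
 \|J\|=O(n^{-1/2}),\qquad\|\nabla^2b_j\|_*=O(n^{-1/2}),\qquad\|J\nu\|=O(n^{-1}).
\]
Since $X^\top(y-Xb)=nA(t-b)$, we have $\|X^\top\nu\|=O(1)$. Since $\|I-XJ\|=O(1)$, we have $\|\nabla\nu\|=O(n^{-1/2})$, and so $|\dv\nu|=O(n^{1/2})$.

\emph{Step 2: the divergence.} By Step~1, $X^\top PX/n=A+O(n^{-1})$. The matrices $X^\top PX/n$ and $JPX$ are bounded, and so are their derivatives along unit directions. By \eqref{eq:lyap}, the entries of $\Sigma$ and their gradients are $O(n^{-1})$. Let $g$ be a row of $J-\Sigma X^\top$, viewed as a vector field. Then
\[
 \|g\|=O(n^{-1/2}),\qquad\|\nabla g\|_*=O(n^{-1/2}),\qquad\nu^\top g=O(n^{-1}).
\]
The corresponding row of $\Phi$ is $Pg$, and
\[
 \dv(Pg)=\tr(P\nabla g)-(\nu^\top g)\dv\nu-g^\top(\nabla\nu)\nu=O(n^{-1/2}).
\]
Thus $\|\Phi\|_F$ and $\|\dv\Phi\|$ are both $O(n^{-1/2})$.

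\emph{Step 3: the size of $\Phi$.} We have $\Phi XA^{-1}=JXA^{-1}-n\Sigma+O(n^{-1})$, and $JX=\nabla_z\Psi_{n,\lambda}(\mathbf s)$. The matrix $\Sigma$ is symmetric. By the choice of $z_0$, the antisymmetric part of $JXA^{-1}$ is bounded away from zero when $\varepsilon$ is small. Hence $\|\Phi X\|\ge c$, and $\|\Phi\|_F\ge cn^{-1/2}$.

\emph{Step 4: the radius.} By \eqref{eq:rescale}, $\mathcal A$ and $\sqrt n\,\omega$ are functions of $\mathbf s$ that converge uniformly to continuous limits. At $\mathbf s_0(z_0)$, with $\mathcal D=\mathcal D(z_0)$, these limits are
\[
 -(\sigma^{-2}\bar A+G\mathcal D^{-1}G)^{-1}G\mathcal D^{-1/2}
 \qquad\text{and}\qquad-\mathcal D^{-1/2}G\phi_G(z_0).
\]
The first is nonsingular and the second is nonzero. Also $\gamma\to1/5$, because $\tr D=O(n^{-1})$. Hence $\ell\ge cn^{-1/2}$ when $\varepsilon$ is small.

\emph{Step 5: conclusion.} Steps 2--4 give $\chi_0\ge c$ on $\mathcal B(2\varepsilon)$. By the gradient bound in \eqref{eq:three}, the distance from $\mathcal B(\varepsilon)$ to the complement of $\mathcal B(2\varepsilon)$ is at least $c$. So $\chi\ge c$ on $\mathcal B(\varepsilon)$, and $\chi^2\|\Phi\|_F^2\ge c/n$ there. The probability of $\mathcal B(\varepsilon)$ is bounded below, by \eqref{eq:conc} and the convergence of $z$ to $Z$.
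\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Choose a compact set $\mathcal K\subset\mathcal G$ whose interior has probability greater than $1-\varepsilon$ under the limit law of $G_n$. Let $\mathcal E_n$ be the set of designs for which $G_n\in\mathcal K$ and all empirical moments of order at most four are within $\varepsilon_n$ of their population values. If $\varepsilon_n\to0$ slowly enough, then $\liminf\Pr(\mathcal E_n)>1-\varepsilon$.

Suppose that no $c$ works on $\mathcal E_n$ for all large $n$. Then there are designs in $\mathcal E_n$, and coefficients with $\sqrt n\|\beta-\alpha\|\le\bar\delta$, along a subsequence of which
\[
 \liminf\frac{R_\beta(\hb_\lambda^\sharp)}{E_\beta\min_{\lambda'}\|\hb_{\lambda'}-\beta\|^2}\ge1 .
\]
By compactness, a further subsequence is regular. Along it, Theorem~\ref{thm:identity} and Lemmas~\ref{lem:limit} and~\ref{lem:gain} make the upper limit of this ratio less than one. This is a contradiction.
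\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}

\emph{The limit in $n$.} Work first along a regular sequence. For large $n$ the corrected root exists for every response, and
\[
 \|\hb^P-t\|=\|(A+\widehat LB)^{-1}\widehat LB(t-\alpha)\|\le Cn^{-1}\|z\| .
\]
Hence $nR_\beta(\hb^P)\to d\sigma^2$.

For matched calibration, \eqref{eq:conc} and \eqref{eq:rescale} give $F/n-\mathcal D(z)^{-1}\to_p0$ and $\widehat s-s(z)\to_p0$, where $s(z)=(\|z\|^2/d-\sigma^2)_+$. The rescaled calibrated covariance therefore differs by $o_p(1)$ from $\diag(\sigma^2I,\mathcal D_\kappa)$, where $\kappa=1/4$ and
\[
 \mathcal D_\kappa=\mathcal D^{1/2}k_\kappa\{s(z)\mathcal D^{-1/2}G^2\mathcal D^{-1/2}\}\mathcal D^{1/2},\qquad\mathcal D=\mathcal D(z).
\]
The envelope \eqref{eq:envelope} applies to this fit. Thus $nR_\beta(\hb^{\rm M})\to E\|\phi-\delta_d\|^2$, where
\[
 \phi=(I+\sigma^2G\mathcal D_\kappa^{-1}G)^{-1}Z
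\]
and $\mathcal D_\kappa$ is evaluated at $Z$. By Lemma~\ref{lem:limit}, the same formula with $\kappa=0$ gives the limit of $nR_\beta(\hb_\lambda)$. Both limits are continuous in $G$. The subsequence argument above makes the convergence uniform on $\mathcal E_n$. Since $\varepsilon$ is arbitrary, the two ratios converge in law to $E(\|\phi-\delta_d\|^2\mid G)/(d\sigma^2)$, with $G$ the Gaussian limit of $G_n$, independent of $Z$. Almost surely $\|\phi\|<\|Z\|$, which proves the claim at $\delta_d=0$.

\emph{The limit in $d$.} By scaling we may take $\sigma=1$. For Gaussian rows, $\mathcal D(z)=(1+\rho)(\|z\|^2I+zz^\top)$, and $G/\sqrt{1+\rho}$ is a Gaussian orthogonal ensemble matrix with unit off-diagonal variance. Put
\[
 e=Z/\|Z\|,\qquad\Gamma=G/(\sqrt{1+\rho}\,\|Z\|),\qquad \Upsilon=(I+ee^\top)^{-1/2}=I-(1-2^{-1/2})ee^\top .
\]
Then
\[
 \phi=\mathcal M^{-1}Z,\qquad
 \mathcal M=I+\Gamma\Upsilon\,[k_\kappa\{s(Z)\Upsilon\Gamma^2\Upsilon\}]^{-1}\Upsilon\Gamma\succeq I .
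\]
We have $\|Z\|^2/d\to_p1+\vartheta$ and $s(Z)\to_p\vartheta$.

We use three standard facts about this ensemble, scaled by $d^{-1/2}$ \citep[Chapter~2]{agz}. Its norm tends to $2$, its spectral distribution tends to the semicircle law of variance one, and its eigenvectors are Haar distributed independently of its eigenvalues. Hence $\|\Gamma\|\le3$ with probability tending to one. Also, for continuous $g$ and vectors $v,v'$ of norm $O_p(1)$ that depend only on $Z$,
\begin{equation}\label{eq:iso}
 v^\top g(\Gamma)v'=v^\top v'\int g\,d\mu_\vartheta+o_p(1).
\end{equation}

If $g$ is odd, then $e^\top g(\Gamma)e=o_p(1)$, so $\Upsilon g(\Gamma)e=g(\Gamma)e+o_p(1)$ in norm. By induction,
\[
 (\Upsilon\Gamma^2\Upsilon)^jg(\Gamma)e=\Gamma^{2j}g(\Gamma)e+o_p(1)\qquad\text{for every }j .
\]
Apply this with $g(x)=x\psi_\kappa(x)$, and approximate $x\mapsto1/k_\kappa(\vartheta x)$ uniformly on $[0,9]$ by polynomials. This gives $\mathcal M\psi_\kappa(\Gamma)e=e+o_p(1)$. Since $\mathcal M\succeq I$, we obtain $\phi=\psi_\kappa(\Gamma)Z+o_p(\sqrt d)$. Hence
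\[
 \phi-\delta_d=\psi_\kappa(\Gamma)(Z-\delta_d)-\{I-\psi_\kappa(\Gamma)\}\delta_d+o_p(\sqrt d).
\]
Now \eqref{eq:iso} and $\delta_d^\top(Z-\delta_d)=o_p(d)$ give $\|\phi-\delta_d\|^2/d\to_p\mathcal Q_\kappa(\vartheta)$. The bound $\|\phi\|\le\|Z\|$ upgrades this to convergence in $L^1$. The conditional expectation given $G$ therefore has the same limit.

\emph{The constants.} The integrand of $\mathcal Q_\kappa$ equals
\[
 \frac{\vartheta}{1+\vartheta}+(1+\vartheta)\Bigl(\psi_\kappa-\frac\vartheta{1+\vartheta}\Bigr)^2 .
\]
For $x\ne0$, the function $k\mapsto k/(k+x^2)$ is strictly increasing and equals $\vartheta/(1+\vartheta)$ at $k=\vartheta x^2$. The value $k_{1/4}(\vartheta x^2)$ lies between $1$ and $\vartheta x^2$, and differs from $1$ for almost every $x$. Hence $\mathcal Q_{1/4}<\mathcal Q_0$.

For the semicircle law of variance $\tau$, the Stieltjes transform and its derivative give
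\[
 \int\frac{d\mu}{1+x^2}=\frac2{1+q},\qquad\int\frac{d\mu}{(1+x^2)^2}=\frac1q,\qquad q=\sqrt{1+4\tau}.
\]
With $\tau=1/(1+\vartheta)$, we get $\mathcal Q_0=(1+\vartheta)/q+\vartheta\{1-4/(1+q)\}$. Substituting $\vartheta=(5-q^2)/(q^2-1)$ gives \eqref{eq:Q}. At $\vartheta=0$ we have $k_{1/4}=3/4$, and the second integral with $\tau=4/3$ gives $\mathcal Q_{1/4}(0)=\sqrt{3/19}$. \qed

\end{document}
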